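# Pareto-Set Information in Multi-Objective Bandits: Lookahead Thresholds & Tight Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In a single-objective Bayesian bandit, if every action has positive expected regret, then a single pull can reveal something about the optimal action. We ask how many pulls must be combined before the same is guaranteed for the Pareto set of a multi-objective bandit. For Pareto-violation regret with dominance margin $\gamma$, the answer is $\Theta(\log(1/\gamma))$, and the information then guaranteed is $\exp(-\Theta(\log^2(1/\gamma)))$. For gap-based Pareto regret at level $\varepsilon$, the answer is $\Theta(1/\varepsilon)$. We use these thresholds to analyze Information-Directed Sampling (IDS) with the Pareto set as its target and a lookahead of $k$ pulls. For $k$ up to a small power of the horizon $T$, its worst-case gap regret is $\Theta\big(T/\sqrt{k\min\{k,\log T\}}\big)$. A polynomial improvement over linear regret therefore requires polynomial lookahead. The obstruction comes from dependence in the prior. Under priors that are independent across actions and objectives, one-step Pareto-set information gives $O(\sqrt T)$ gap regret without any separation assumption.

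## 1 Introduction

When actions are judged by several criteria, the Pareto set takes the place of the optimal action (Drugan and Nowé, 2013; Xu and Klabjan, 2023). Information-theoretic analyses of scalar bandits charge regret to information about the optimal action (Russo and Van Roy, 2014, 2016). The Pareto set is thus a natural target for such an analysis with vector rewards.

Elahi et al. (2026) develop this approach. They control Pareto-violation regret through Pareto-set information, assuming that competing Pareto sets remain predictively separated at every history. For gap-based regret they switch to information about the whole parameter, because an average of environments with a common Pareto set can have a different one. That observation blocks one proof strategy. It leaves open what Pareto-set information can achieve.

A single pull can fail completely. Assign the means $(0.7,0.2)$, $(0,0.3)$ and $(0.5,0.1)$ to three arms in uniformly random order, and swap the two objectives with probability $1/2$. Let rewards take values in $\{(1,0),(0,1),(0,0)\}$, so that the mean determines the law. Every arm has expected gap $1/30$. Yet, given any value of the Pareto set, every arm has predictive mean $(0.3,0.3)$. One pull therefore carries no information about that set. The natural remedy is to evaluate information over several pulls, as in the multi-step information ratios of Lu et al. (2023).

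We determine how many pulls are needed. A block of Bernoulli rewards sees only low-degree moments of the prior, which links the question to polynomial approximation. For violations, we use the rational approximation of D. J. Newman (1964), in the way Beigel et al. (1995) used it for intersections of halfspaces. Sherstov (2013) proved the matching logarithmic degree bound for the intersection of two majorities. Klivans and Servedio (2008) and Diakonikolas et al. (2025) study related learning problems with a margin. For gaps, the rate we obtain matches the rate for estimating a binomial mixing distribution in Wasserstein distance (Tian et al., 2017; Vinayak et al., 2019), and our upper bound follows their approximation method. None of these works concerns bandits. Our lower bounds need additional constructions in which *every* arm is costly and the *entire* Pareto set is hidden.

The main contributions, for fixed numbers of arms and objectives, are as follows.

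- For Pareto violations with margin $\gamma$, lookahead $\Theta(\log(1/\gamma))$ is necessary and sufficient. Above this threshold, and up to lookahead $1/\gamma$, IDS needs $\exp(\Theta(\log^2(1/\gamma)))$ rounds in the worst case to bring its violation rate below $1/4$ (Theorem 1).
- For expected gap $\varepsilon$, the threshold is $\Theta(1/\varepsilon)$. We determine the worst-case gap regret of IDS with the Pareto-set target up to constant factors (Theorem 2).
- For independent priors, including the Beta–Bernoulli and categorical models of Elahi et al., one-step Pareto-set information controls gap regret at rate $\sqrt T$. Their Pareto-IDS algorithm also has $O(T^{3/4})$ violation regret under bounded prior densities, with no separation assumption (Theorem 3).

## 2 Problem Setup and Preliminaries

Let $\mathcal A=\{0,\dots,K-1\}$ with $K\ge2$, and let $\theta$ be drawn from a known prior. Given $\theta$, pulls are independent, and arm $a$ returns a reward in $[0,1]^d$ with mean $\mu_a=\mu_a(\theta)$. Arm $b$ dominates arm $a$ if $\mu_b\succeq\mu_a$ and $\mu_b\ne\mu_a$. The Pareto set $\mathcal S^*$ consists of the undominated arms, and the Pareto gap is
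$$\Delta_\theta(a)=\max_{b\in\mathcal A}\min_{j\in[d]}(\mu_{bj}-\mu_{aj}).$$
We consider the violation loss $\mathbb 1\{a\notin\mathcal S^*\}$ and the gap loss $\Delta_\theta(a)$. Their Bayesian cumulative regrets are $R_T^{\rm v}$ and $R_T^{\rm g}$.

In the *Bernoulli model*, $\theta=(\mu_{aj})$ and the reward coordinates are conditionally independent Bernoulli variables. All our hard instances use this model. The positive constants $c,C,\gamma_0,T_0$ depend only on $K$ and $d$, and $c,C$ may change from line to line.

For a law $p$ of $\theta$, let $\ell_p(a)$ be the expected loss of arm $a$ under the chosen criterion. The least expected losses are
$$v(p)=\min_a\mathbb P_p(a\notin\mathcal S^*),\qquad \varepsilon(p)=\min_a\mathbb E_p\Delta_\theta(a).$$
A *block* is a sequence $\mathbf a\in\mathcal A^k$, with rewards $Y_{\mathbf a}$. Define
$$\ell_p(\mathbf a)=\frac1k\sum_{i=1}^k\ell_p(a_i),\qquad I_p(\mathbf a)=I_p(\mathcal S^*;Y_{\mathbf a}),\qquad J_k(p)=\max_{\mathbf a\in\mathcal A^k}I_p(\mathbf a),$$
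and extend $\ell_p$ and $I_p$ linearly to distributions over blocks. The quantity $J_k$ is nondecreasing in $k$. A block of length $Kk$ can simulate any adaptive experiment with $k$ pulls, so adaptivity does not change the order of our information thresholds.

> **Algorithm 1: Pareto-set IDS with lookahead $k\le T$.** For $i=1,\dots,\lceil T/k\rceil$:
> 1. Given the posterior $p_i$, choose a distribution $\pi_i$ over $\mathcal A^k$ that minimizes $\ell_{p_i}(\pi)^2/I_{p_i}(\pi)$.
> 2. Draw a block from $\pi_i$, play it (stopping at round $T$), and update the posterior.

We set $0/0=0$ and $x/0=\infty$ for $x>0$. If every ratio is infinite, the algorithm takes a block of least loss. For $k=1$ and the violation loss, this is the Pareto-IDS algorithm of Elahi et al. For $k=1$ and the gap loss, it is their gap-based IDS with the target $\theta$ replaced by $\mathcal S^*$.

The first lemma converts information into regret bounds. Its argument is due to Kirschner et al. (2020).

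**Lemma 1 (Loss and information of IDS).** Let $\ell_i^*=\min_a\ell_{p_i}(a)$. Then
$$\ell_{p_i}(\pi_i)\le2\ell_i^*,\qquad I_{p_i}(\pi_i)\ge\tfrac14\ell_i^*J_k(p_i),\qquad\sum_i\mathbb E\,I_{p_i}(\pi_i)\le H(\mathcal S^*)\le K.$$

For lower bounds, call a finitely supported Bernoulli prior *$(k,\tau)$-hiding* if two conditions hold. The set $\mathcal S^*$ takes at most five values. For every block of length $k$, the laws of $Y_{\mathbf a}$ given these values are pairwise within $\tau$ in total variation.

**Lemma 2 (Matching moments hides the Pareto set).** Consider two Bernoulli priors on $[\frac12-r,\frac12+r]^{K\times d}$ with equal moments up to total degree $D$, and put $\rho=4ekdr^2/D$. For every block of length $k$, the total variation distance between the two reward laws is at most
$$\tau(k,D,r):=\begin{cases}0,&D\ge kd,\\ \rho^{D/2},&D<kd\text{ and }\rho\le1/2,\\ 1,&\text{otherwise.}\end{cases}$$
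Moreover, every $(k,\tau)$-hiding prior satisfies $J_k(p)\le10\tau$.

Small information does not by itself force large regret, since IDS is unchanged when all information gains are rescaled. We therefore give one cheap arm a weak signal that outweighs all the others.

**Lemma 3 (Decoy arm).** Let $p$ be $(k,10^{-6}T^{-2})$-hiding, with $\mu_0\in[\frac38,\frac58]^d$ deterministic. Fix $s$ with $\mathbb P_p(\mathcal S^*=s)\in[\frac15,\frac23]$. Obtain $p'$ from $p$ by lowering $\mu_{01}$ by $1/(100T)$ on $\{\mathcal S^*=s\}$. Suppose that:

1. this change alters neither $\mathcal S^*$ nor any arm's loss;
2. arm $0$ has positive and minimal expected loss under every law obtained from $p$ by reweighting the values of $\mathcal S^*$ with factors in $[0.9,1.1]$.

Then Algorithm 1 with prior $p'$ plays arm $0$ in all $T$ rounds.

## 3 Learning the Pareto Set to Minimize Pareto-Violation Regret

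We replace history-wise separation by a condition on the support of the prior. Every posterior inherits it.

**Assumption 1 (Margin $\gamma$).** Almost surely, $\Delta_\theta(a)\ge\gamma$ for every $a\notin\mathcal S^*$.

Throughout this section, $\gamma\le\gamma_0$ and $L=\log(1/\gamma)$.

**Proposition 1 (Lookahead threshold for violations).**

(i) If $k\ge CL$, then every $p$ with margin $\gamma$ satisfies $J_k(p)\ge e^{-CL^2}v(p)$.

(ii) Let $K\ge5$ and $d\ge2$. There is a prior with margin $\gamma$ and $v(p)=1/3$ that is $(k,0)$-hiding for all $k\le cL$ and $(k,e^{-cL^2})$-hiding for all $k\le1/\gamma$.

Part (i) builds a polynomial of degree $O(L)$ whose sign records whether a given arm is dominated. Part (ii) uses two explicit measures, one inside a quadrant and one outside it, that share their low-order moments. Their coordinates are placed on four arms so that either the first two or the last two are Pareto optimal.

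**Theorem 1.** Run Algorithm 1 with the violation loss.

(i) If $k\ge CL$, then $R_T^{\rm v}\le e^{CL^2}\sqrt{kT}$ for every prior with margin $\gamma$.

(ii) Let $K\ge5$ and $d\ge2$. Suppose either that $k\le cL$, or that $k\le1/\gamma$ and $T\le e^{cL^2}$. Then $R_T^{\rm v}=T/3$ for some finitely supported Bernoulli prior with margin $\gamma$.

Below the threshold, the worst-case regret is linear at every horizon. Taking $k=1$ shows that a constant margin cannot replace the separation assumptions of Elahi et al. for their one-step algorithm. With logarithmic lookahead it can. The worst-case learning time is then quasi-polynomial in $1/\gamma$, and it remains so when the lookahead is raised to $1/\gamma$.

## 4 Learning the Pareto Set to Minimize Gap-Based Pareto Regret

We now drop the margin. Near-ties cost almost nothing under the gap loss, but they can decide Pareto membership. They can therefore mask the larger dominance relations that cause regret.

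**Proposition 2 (Lookahead threshold for gaps).**

(i) Let $n=\lfloor k/(2d)\rfloor$ and let $D$ be an integer with $1\le D\le n/2$. If $\varepsilon(p)\ge C/D$, then
$$J_k(p)\ge c\,\varepsilon(p)^2\,k^{-2d}\,e^{-8dD^2/n}.$$

(ii) Let $K\ge6$ and $d\ge2$. For all integers $k,D\ge1$, all $r\in(0,\frac18]$ and all $\zeta>0$, there is a $(k,\tau(k,D,r)+\zeta)$-hiding prior with $\varepsilon(p)=r/(600D)$.

(iii) Consequently, for $K\ge6$, $d\ge2$ and $\varepsilon\in(0,1]$, the quantity $\inf\{J_k(p):\varepsilon(p)\ge\varepsilon\}$ is zero for $k\le c/\varepsilon$ and at least $e^{-C/\varepsilon}$ for $k\ge C/\varepsilon$.

Part (i) uses only that the gap is Lipschitz and vanishes on Pareto-optimal arms. Part (ii) shows that the remaining structure of Pareto dominance cannot improve the threshold.

**Theorem 2.** Let $K\ge6$, $d\ge2$, $T\ge T_0$ and $1\le k\le T^{1/(3d+6)}$. Algorithm 1 with the gap loss satisfies
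$$\frac{c\,T}{\sqrt{k\min\{k,\log T\}}}\;\le\;\sup R_T^{\rm g}\;\le\;\frac{C\,T}{\sqrt{k\min\{k,\log T\}}},$$
where the supremum is over all priors and reward models on $[0,1]^d$. The upper bound holds for all $K$ and $d$. The lower bound holds for all $k\le T$.

Theorem 2 quantifies the suggestion of Elahi et al. that the Pareto set is too coarse for gap regret. Constant lookahead gives linear regret, and lookahead $\log T$ gives regret $\Theta(T/\log T)$. Regret $O(T^{1-\alpha})$ requires $k=\Omega(T^{2\alpha}/\log T)$.

The difficulty lies in the target. The Pareto gap is at most the regret in the first objective, so Thompson Sampling on that objective has gap regret $O(\sqrt{KT\log K})$ for every prior (Russo and Van Roy, 2016).

## 5 Learning under Independent Priors

The hard priors above couple the arms. Under the following standard condition, no lookahead is needed.

**Assumption 2 (Independence).** The parameter consists of independent components $\theta_{aj}$. Given $\theta$, the coordinates of a reward are independent, and the law of coordinate $j$ of arm $a$ depends only on $\theta_{aj}$.

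Every posterior inherits this assumption, because the likelihood factorizes.

**Lemma 4 (Gaps are controlled by Pareto-set information).** Let $p$ satisfy Assumption 2, and put $q_a=\mathbb P_p(a\in\mathcal S^*)$. Then
$$\Big(\sum_aq_a\,\mathbb E_p\Delta_\theta(a)\Big)^2\le\frac{dK^3}{2}\sum_aq_a\,I_p(a).$$

The proof uses monotonicity of Pareto membership where the scalar analysis uses convexity. It rests on the inequality of Harris (1960) and the covariance comparison of C. M. Newman (1980).

**Theorem 3.** Suppose Assumption 2 holds and $k=1$.

(i) With the gap loss, Algorithm 1 satisfies $R_T^{\rm g}\le\sqrt{dK^3H(\mathcal S^*)T/2}$.

(ii) Let $E_\gamma$ be the event that some dominated arm has gap below $\gamma$. With the violation loss, for every $\gamma>0$,
$$R_T^{\rm v}\le\gamma^{-1}\sqrt{2dK^3H(\mathcal S^*)T}+4T\,\mathbb P(E_\gamma).$$
If the means $\mu_{aj}$ have bounded prior densities, then $R_T^{\rm v}=O(T^{3/4})$.

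Part (i) uses the fixed budget $H(\mathcal S^*)$, whereas the parameter-level bounds of Elahi et al. use a budget that grows with $T$ under continuous priors. Our dependence on $K$ is worse than theirs. Part (ii) applies to their Pareto-IDS in the Beta–Bernoulli model, where they prove generic positivity of the separation but no rate for it. We do not claim that the exponent $3/4$ is tight.

## 6 Conclusion

Pareto-set information controls gap regret in one step under independent priors. For general priors it requires logarithmic lookahead under a margin, and lookahead inversely proportional to the gap without one. Our lower bounds concern this information target and the IDS rule built on it, and their priors depend on the horizon. Open questions include the dependence on $K$ and $d$, the smallest $K$ for which the lower bounds hold, and the case of independent arms with conflicting objectives.

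## 7 Technical Appendices

### 7.1 Proof of Lemma 1

Drop the index $i$. If $\ell^*=0$, the minimal ratio is zero, so $\ell_p(\pi)=0$. If $\ell^*>0$ and $J_k(p)=0$, the algorithm takes a block of loss $\ell^*$. The first two claims hold in both cases.

Otherwise the minimal ratio is finite and positive. Mixing $\pi$ with weight $\delta\in(0,1)$ on a block of least loss gives
$$\frac{\big((1-\delta)\ell_p(\pi)+\delta\ell^*\big)^2}{(1-\delta)I_p(\pi)}\ge\frac{\ell_p(\pi)^2}{I_p(\pi)}.$$
Differentiating at $\delta=0$ yields $\ell_p(\pi)\le2\ell^*$.

Next, put weight $\ell^*$ on a most informative block and the rest on a block of least loss. This mixture has loss at most $2\ell^*$ and information at least $\ell^*J_k(p)$. The ratio of $\pi$ is thus at most $4\ell^*/J_k(p)$. Since $\ell_p(\pi)\ge\ell^*$, the second claim follows.

The last claim is the chain rule for mutual information, with the final block completed to length $k$. ∎

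### 7.2 Proof of Lemma 2

Encode the $N=kd$ reward bits as $y\in\{\pm1\}^N$, and let $\frac12+x_i$ be the success probability of bit $i$. Given $\theta$, the density of $y$ with respect to the uniform law is
$$\prod_i(1+2x_iy_i)=\sum_{\Lambda\subseteq[N]}2^{|\Lambda|}x^\Lambda y^\Lambda.$$
In the difference of the two averaged densities, all terms with $|\Lambda|\le D$ cancel. The difference is therefore zero if $D\ge N$. If $\rho\le1/2$, Parseval's identity bounds its squared $L^2$ norm by
$$4\sum_{l>D}\binom Nl(4r^2)^l\le4\sum_{l>D}\rho^l\le4\rho^D.$$
Total variation is at most half the $L^2$ norm, which proves the first claim.

For the second, let $w_s=\mathbb P(\mathcal S^*=s)$, let $P_s$ be the conditional reward law, and let $\bar P=\sum_sw_sP_s$. Pointwise, $w_s|P_s-\bar P|\le\bar P$. Bounding KL divergence by $\chi^2$ divergence gives
$$I(\mathcal S^*;Y_{\mathbf a})\le\sum_s\sum_y\frac{w_s(P_s(y)-\bar P(y))^2}{\bar P(y)}\le\sum_s\sum_y|P_s(y)-\bar P(y)|\le10\tau.\qquad∎$$

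### 7.3 Proof of Lemma 3

Put $\eta=1/(100T)$. Under $p'$, the law of arm $0$ depends only on $\mathcal S^*$. Pulling it therefore reweights the values of $\mathcal S^*$ and leaves the law of $\theta$ given $\mathcal S^*$ unchanged.

Each pull has likelihood ratios in $[e^{-4\eta},e^{4\eta}]$. After at most $2T$ pulls of arm $0$, the reweighting factors lie in $[e^{-0.08},e^{0.08}]\subset[0.9,1.1]$. In particular, the posterior probability $w$ of $s$ satisfies $w(1-w)\ge1/8$.

Suppose that only arm $0$ has been played before some block. Let $\iota_m$ be the information about $\mathcal S^*$ in $m$ further pulls of arm $0$. The chain rule and Pinsker's inequality, applied to the first coordinate of the last pull, give
$$\iota_k-\iota_{k-1}\ge2\eta^2\cdot\tfrac18=2.5\cdot10^{-5}\,T^{-2}.$$

Now take any block other than $(0,\dots,0)$. Given $\mathcal S^*$, its rewards from arm $0$ are independent of its other rewards, so their information gains are subadditive. The hiding property survives reweighting. By Lemma 2, this block has information at most $\iota_{k-1}+10^{-5}T^{-2}<\iota_k$.

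The block $(0,\dots,0)$ thus has minimal positive loss and strictly maximal information. Its point mass is the unique minimizer of the ratio. Induction over blocks completes the proof. ∎

### 7.4 Proof of Proposition 1

**Part (i).** Assume $v(p)>0$, let arm $a$ attain it, and put $U=\{a\in\mathcal S^*\}$. The Pareto set is nonempty, so $\mathbb P(U)\ge1/K$. For $b\ne a$, define
$$x_{bj}=\tfrac12\big(\mu_{bj}-\mu_{aj}-\gamma/2\big)\in[-1,1].$$
On $U$, every $b\neq a$ has a coordinate with $x_{bj}\le-\gamma/4$. Off $U$, some $b$ has $x_{bj}\ge\gamma/4$ for all $j$.

*Step 1: A separating polynomial.* Let $m=\lceil\log_2(4/\gamma)\rceil$ and $w=\lceil\log_9(4Kd)\rceil$. Set
$$N(x)=\prod_{i=0}^m(x+2^{-i})^{2w},\qquad Q(x)=N(x)+N(-x),\qquad\sigma=N/Q\in[0,1].$$
Then $Q(x)\ge N(|x|)\ge2^{-wm(m+1)}$.

For $x\in[\gamma/4,1]$, we have $|x-2^{-i}|\le x+2^{-i}$ for every $i$. An index with $2^{-i}\le x\le2^{1-i}$ improves this by a factor of $3$. Hence $N(-x)\le9^{-w}N(x)$, and $\sigma(-x)=1-\sigma(x)\le1/(4Kd)$. It follows that
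$$F=\sum_{b\ne a}\prod_j\sigma(x_{bj})-\tfrac12$$
is at most $-1/4$ on $U$ and at least $1/4$ off $U$. The polynomial $P=F\prod_{b\ne a}\prod_jQ(x_{bj})$ is therefore at most $-e^{-CL^2}$ on $U$ and at least $e^{-CL^2}$ off $U$.

*Step 2: An unbiased estimate.* The polynomial $P$ is a sum of at most $K2^{Kd}$ products, with coefficients bounded by one. Each product has $D=2w(m+1)(K-1)d\le CL$ factors of the form $\pm x_{bj}+2^{-i}$.

Pull every arm $D$ times, which is possible when $k\ge KD$. In the $l$-th factor of each product, replace the means by the rewards from the $l$-th pulls. Given $\theta$, the factors of a product are then independent and bounded by $2$. The resulting statistic satisfies $\mathbb E[\hat P\mid\theta]=P$ and $|\hat P|\le e^{CL}$.

The reward laws given $U$ and given $U^c$ are thus at total variation distance $\delta\ge e^{-CL^2}$. Data processing and Pinsker's inequality give
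$$J_k(p)\ge I(\mathbb 1_U;Y)\ge2\,\mathbb P(U)\,\mathbb P(U^c)\,\delta^2\ge e^{-CL^2}v(p).$$

**Part (ii).** Let $D=\lfloor L/60\rfloor$ and $R=256^D$.

*Step 1: Two measures with equal moments.* We construct finitely supported probability measures $\nu_-$ and $\nu_+$ on $\{(x,y):1\le|x|,|y|\le R\}$. The first lives on the negative quadrant and the second outside it. They agree on $x^iy^j$ for $0\le i,j\le D$. This is a dual form of the phenomenon in Sherstov (2013). We give a direct construction, modelled on the moment indeterminacy of the log-normal law.

For each $\alpha\in\{0,\dots,D\}^2$, choose $\sigma_\alpha\in\{\pm1\}^2$ with $\sigma_\alpha^\alpha=1$, in multi-index notation. Put mass $c_\alpha16^{-\|\alpha\|^2}$ at the point $(\sigma_{\alpha,1}256^{\alpha_1},\sigma_{\alpha,2}256^{\alpha_2})$, where the norm is Euclidean. The moment of order $\beta\in\{0,\dots,D\}^2$ is
$$16^{\|\beta\|^2}\sum_\alpha G_{\beta\alpha}c_\alpha,\qquad G_{\beta\alpha}=\sigma_\alpha^\beta\,16^{-\|\alpha-\beta\|^2}.$$
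The matrix $G$ has unit diagonal. Its absolute off-diagonal row sums are at most
$$\Big(\sum_{n\in\mathbb Z}16^{-n^2}\Big)^2-1\le\Big(\frac{17}{15}\Big)^2-1<\frac13.$$
By the Neumann series, $(c_\alpha)=G^{-1}\mathbf 1$ has entries in $[\frac12,\frac32]$. With these weights, the moment of order $\beta$ equals $16^{\|\beta\|^2}$ for every admissible choice of signs. The case $\beta=0$ shows that the total mass is one.

One admissible choice is $\sigma_\alpha=(+,+)$ for all $\alpha$. Another is
$$\sigma_\alpha=\begin{cases}(+,-),&\alpha=(\text{odd},\text{even}),\\(-,+),&\alpha=(\text{even},\text{odd}),\\(-,-),&\text{otherwise.}\end{cases}$$
Reflecting the two resulting measures through the origin gives $\nu_-$ and $\nu_+$.

*Step 2: The prior.* With probability $2/3$, draw $(x,y,x',y')\sim\nu_+\otimes\nu_-$. Otherwise draw it from $\nu_-\otimes\nu_+$. With $\lambda=4R$, set
$$\mu_1=(\lambda^2y,0),\quad\mu_2=(\lambda x,y),\quad\mu_3=(y',\lambda x'),\quad\mu_4=(0,\lambda^2y'),\quad\mu_0=(-2\lambda^2R,\,2R).$$
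Any further arms have mean $-3\lambda^2R\,(1,1)$, and so have gap at least $1$.

Since $\lambda^2|y|>\lambda|x|$, the coordinates of $\mu_1-\mu_2$ have opposite signs. Arms $1$ and $2$ are therefore incomparable, and so are arms $3$ and $4$.

In the first case, $\mu_3,\mu_4\preceq(0,-\lambda)$. If $y>0$, then $\mu_1\succeq(\lambda,-R)$. If $y<0$, then $x>0$ and $\mu_2\succeq(\lambda,-R)$. Arms $3$ and $4$ thus have gap at least $3R$. Among arms $0,\dots,4$, arm $0$ has the strictly smallest first coordinate and the strictly largest second coordinate. Hence $\mathcal S^*=\{0,1,2\}$.

In the second case, by symmetry, $\mu_1,\mu_2\preceq(-\lambda,0)$ and one of $\mu_3,\mu_4$ is $\succeq(-R,\lambda)$. Arms $0,1,2$ then have gap at least $2R$, and $\mathcal S^*=\{3,4\}$. In particular, $v(p)=1/3$.

*Step 3: Rescaling.* All coordinates are bounded by $48R^3$. Apply the map $z\mapsto\frac12+rz/(48R^3)$ with $r=\gamma^{2/3}$, and copy the second mean coordinate into any further objectives. For small $\gamma$ we have $48R^3\le\gamma^{-1/3}$, so the margin is at least $\gamma$.

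The means are affine in $(x,y,x',y')$, so their moments up to degree $D$ agree in the two cases. By Lemma 2, the prior is $(k,0)$-hiding for $k\le D/d$. For $k\le1/\gamma$ and small $\gamma$, we have $\rho\le4ed\gamma^{1/3}\le\gamma^{1/4}\le1/2$. Thus $\tau(k,D,r)\le\gamma^{D/8}\le e^{-cL^2}$. ∎

### 7.5 Proof of Theorem 1

(i) Let $\kappa=e^{-CL^2}$ be the factor in Proposition 1(i). Lemma 1 gives $I_{p_i}(\pi_i)\ge\kappa v(p_i)^2/4$, and hence $\sum_i\mathbb E\,v(p_i)^2\le4K/\kappa$. There are at most $2T/k$ blocks. By Lemma 1 and Cauchy–Schwarz,
$$R_T^{\rm v}\le2k\sum_i\mathbb E\,v(p_i)\le4\sqrt{2KkT/\kappa}.$$

(ii) After decreasing $c$ and $\gamma_0$, either hypothesis makes the prior of Proposition 1(ii) $(k,10^{-6}T^{-2})$-hiding, with $r\le1/8$. Apply Lemma 3 with $s=\{0,1,2\}$.

Arm $0$ already has the smallest first coordinate among arms $0,\dots,4$. Lowering that coordinate therefore preserves $\mathcal S^*$ and the margin. Under any allowed reweighting, arms $0,1,2$ share a violation probability in $(0,0.37)$, and every other arm has a larger one. The algorithm thus always plays arm $0$, which is dominated with probability $1/3$. ∎

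### 7.6 Proof of Proposition 2

**Part (i).** Write $\varepsilon=\varepsilon(p)$. Choose $a$ such that $U=\{a\in\mathcal S^*\}$ has probability at least $1/K$. Let
$$f(\mu_a,\mu_b)=\Big(\min_j(\mu_{bj}-\mu_{aj})\Big)_+.$$
Since $\Delta_\theta(a)\le\sum_{b\ne a}f(\mu_a,\mu_b)$, some $b$ has $\mathbb Ef\ge\varepsilon/K$. On $U$ we have $f=0$.

We use Jackson's theorem (Timan, 1963). It states that a function on $[0,1]^m$ that is $1$-Lipschitz in each variable lies within $C_m/D$, uniformly, of a polynomial of degree at most $D$ in each variable. Let $P$ be such a polynomial for $f$, with $m=2d$. Then $|P|\le C$, and $\varepsilon\ge4KC_{2d}/D$ implies
$$\mathbb EP-\mathbb E[P\mid U]\ge\frac{\varepsilon}{2K}.\tag{1}$$

*Step 1: A bounded unbiased estimate.* We need a multivariate version of the coefficient bound of Vinayak et al. (2019). We derive it from the classical Beta–Binomial spectrum (see Diaconis et al., 2008).

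Let $Z$ be uniform on $[0,1]$ and let $X\mid Z\sim\mathrm{Bin}(n,Z)$. Then $X$ is uniform on $\{0,\dots,n\}$. The operators $\mathsf Bg=\mathbb E[g(X)\mid Z]$ and $\mathsf B^*\phi=\mathbb E[\phi(Z)\mid X]$ are adjoint. We have
$$\mathbb E[Z^i\mid X]=\prod_{l=0}^{i-1}\frac{X+1+l}{n+2+l},\qquad\mathbb E\Big[\prod_{l=0}^{i-1}(X-l)\,\Big|\,Z\Big]=Z^i\prod_{l=0}^{i-1}(n-l).$$
So $\mathsf B\mathsf B^*$ is self-adjoint and triangular on polynomials of degree at most $D$, with eigenvalues $\prod_{l<i}\frac{n-l}{n+2+l}$ for $0\le i\le D$. Since $D\le n/2$, their reciprocals are at most
$$\prod_{l<D}\Big(1+\frac{4(l+1)}n\Big)\le e^{4D^2/n}.$$

Take $2d$-fold tensor products and set $g=\mathsf B^*(\mathsf B\mathsf B^*)^{-1}P$. Then $\mathsf Bg=P$ and
$$\|g\|_2^2=\langle(\mathsf B\mathsf B^*)^{-1}P,P\rangle\le e^{8dD^2/n}\|P\|_2^2.$$
The domain of $g$ has $(n+1)^{2d}\le k^{2d}$ equally weighted points. Hence $\|g\|_\infty^2\le Ck^{2d}e^{8dD^2/n}$.

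*Step 2: Information.* For each of the $2d$ coordinates of $(\mu_a,\mu_b)$, use $n$ separate pulls. Round the relevant reward coordinate to a bit with the same conditional mean. Given $\theta$, this yields $2d$ independent binomial counts $X$ with $\mathbb E[g(X)\mid\theta]=P$.

By (1), the laws of $X$ and of $X$ given $U$ are at total variation distance $\delta\ge\varepsilon/(4K\|g\|_\infty)$. Data processing and Pinsker's inequality give
$$J_k(p)\ge I(\mathbb 1_U;X)\ge2\,\mathbb P(U)\,\delta^2\ge\frac{\varepsilon^2}{8K^3\|g\|_\infty^2}.$$

**Part (ii).** Put $h=1/(2D)$.

*Step 1: Two measures with equal moments.* The normalized Fejér kernel
$$F(\varphi)=\Big(\frac{\sin(D\varphi/2)}{D\sin(\varphi/2)}\Big)^2$$
is a nonnegative trigonometric polynomial of degree $D-1$. It has mean $1/D$ and $F(0)=1$. With $\varphi_i=\pi i/(2D)$ for $0\le i<4D$, define
$$\nu_1=\tfrac12\sum_{i\text{ even}}F(\varphi_i)\,\delta_{\sin\varphi_i},\qquad\nu_0=\tfrac12\sum_{i\text{ odd}}F(\varphi_i)\,\delta_{\sin\varphi_i}.$$
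Averaging over $2D$ equally spaced nodes is exact for trigonometric polynomials of degree below $2D$. Apply this to $F(\varphi)\sin^l\varphi$ for $0\le l\le D$. It shows that $\nu_0$ and $\nu_1$ are probability measures with equal moments up to degree $D$.

Moreover, $\nu_1(\{0\})\ge1/2$ and $\nu_0(\{0\})=0$. Every nonzero atom $t$ of either measure satisfies $|t|\ge\sin(\pi/(2D))\ge2h$.

*Step 2: The prior.* Fix $\xi\in(0,h/10)$. Assign arms $1,\dots,5$ uniformly at random to five positions:

- one *probe* at $(\xi,0)$;
- two *shields* at $(0,2h)$;
- two *movers* at $(h+t,h-t)$.

Independently, mark one of these five arms uniformly at random, and lower both its coordinates by $2\xi$. Draw $t\sim\nu_1$ if the probe is marked, and $t\sim\nu_0$ otherwise. Arm $0$ has mean $(-g_0,\,2h-g_0)$ with $g_0=h/100$. Any further arms have mean $(-3,-3)$.

We claim that $\mathcal S^*$ consists of the four unmarked arms among $1,\dots,5$. Arm $0$ and the further arms are dominated by an unmarked shield. A marked shield or mover is dominated by its twin, and a marked probe is dominated by the shields.

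It remains to compare the unmarked arms. Equal twins do not dominate each other. Movers and shields are incomparable, because $t=0$ or $|t|\ge2h$. An unmarked probe is incomparable with the shields. It is also incomparable with the movers, because in that case $|t|\ge2h$. This proves the claim.

*Step 3: Gaps.* An unmarked shield exceeds arm $0$ by $g_0$ in both coordinates. The probe and the movers each fall below arm $0$ in some coordinate. So arm $0$ has gap exactly $g_0$. Lowering its first coordinate by at most $g_0$ changes neither $\mathcal S^*$ nor any gap.

An arm $a\in\{1,\dots,5\}$ has gap at least $h$ when it is marked, it is the probe, and $t=0$. If $a$ is marked with probability at least $0.18$, its expected gap is at least
$$0.18\cdot\tfrac15\cdot\tfrac12\,h>g_0.$$
Further arms have gap at least $3$. Thus arm $0$ has the least expected gap, both under the prior and under every reweighting allowed in Lemma 3.

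*Step 4: Rescaling.* Apply $z\mapsto\frac12+rz/3$ and copy the second mean coordinate into any further objectives. Then $\varepsilon(p)=rg_0/3=r/(600D)$.

Consider the same construction with $\xi=0$. For each assignment of positions, the means are an affine function of $t$ that does not depend on the mark. Their moments up to degree $D$, conditional on the mark, are therefore the same for every mark, and Lemma 2 applies.

Restoring $\xi$ moves each mean by at most $\xi$. It therefore moves each conditional reward law by at most $kd\xi$ in total variation. Choosing $\xi$ with $2kd\xi\le\zeta$ proves (ii).

**Part (iii).** For the first claim, take $D=kd$ and $r=1/8$ in (ii), and let $\zeta\to0$. For the second, apply (i) with $D=\lceil C/\varepsilon\rceil$ and block length $4dD$, and use monotonicity of $J_k$ in $k$. ∎

### 7.7 Proof of Theorem 2

*Upper bound.* If $k<4d$, the bound follows from $R_T^{\rm g}\le T$. Otherwise let $n=\lfloor k/(2d)\rfloor\ge2$ and
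$$D=\Big\lfloor\min\Big\{\frac n2,\ \sqrt{\frac{n\log T}{32d}}\Big\}\Big\rfloor.$$
For $T\ge T_0$, we have $1\le D\le k$ and $D\ge c\sqrt{k\min\{k,\log T\}}$. Also $e^{8dD^2/n}\le T^{1/4}$.

Put $\varepsilon_i=\varepsilon(p_i)$. When $\varepsilon_i\ge C/D$, Lemma 1 and Proposition 2(i) give
$$I_{p_i}(\pi_i)\ge c\,\varepsilon_i\,k^{-2d-2}\,T^{-1/4}.$$
Split the blocks according to whether $\varepsilon_i\ge C/D$, and use the information budget of Lemma 1. This yields
$$R_T^{\rm g}\le2k\sum_i\mathbb E\,\varepsilon_i\le\frac{CT}D+Ck^{2d+3}T^{1/4}.$$
Since $k^{2d+4}\le T^{2/3}$, the last term is at most $CT/k\le CT/D$.

*Lower bound.* Use Proposition 2(ii) with $\zeta=T^{-3}$ and the following parameters.

- If $k\le\log T$, take $D=kd$ and $r=1/8$. Then $\tau(k,D,r)=0$.
- If $k>\log T$, take $D=\lceil3\log T\rceil$ and $r=\sqrt{\log T/(64dk)}$. Then $\rho\le e/48<e^{-2}$, so $\tau(k,D,r)\le T^{-3}$.

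In both cases
$$\frac r{600D}\ge\frac c{\sqrt{k\min\{k,\log T\}}}.$$
For $T\ge T_0$ and $k\le T$, we have $2T^{-3}\le10^{-6}T^{-2}$ and $1/(100T)\le r/(600D)$. Step 3 of the proof of Proposition 2(ii) then verifies the conditions of Lemma 3, with $s$ any value of $\mathcal S^*$. The algorithm always plays arm $0$, so $R_T^{\rm g}=Tr/(600D)$. ∎

### 7.8 Proof of Lemma 4

Harris's inequality states that two bounded, coordinatewise nondecreasing functions of independent real random variables have nonnegative covariance. Put $W_b=\sum_j\mu_{bj}$.

*Step 1: Linearizing the gap.* The indicator $\mathbb 1\{a\in\mathcal S^*\}$ is nondecreasing in $\mu_a$ and nonincreasing in $\mu_b$ for $b\ne a$. The gap is $1$-Lipschitz in each coordinate, so $\Delta_\theta(a)+W_a-\sum_{b\ne a}W_b$ is monotone in the same directions. By Harris's inequality, these two functions have nonnegative covariance. Since $\Delta_\theta(a)\mathbb 1\{a\in\mathcal S^*\}=0$, this reads
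$$q_a\,\mathbb E\Delta_\theta(a)\le\operatorname{Cov}\big(W_a,\mathbb 1\{a\in\mathcal S^*\}\big)+\sum_{b\ne a}\operatorname{Cov}\big(W_b,\mathbb 1\{a\notin\mathcal S^*\}\big).\tag{2}$$

*Step 2: Restricting to Pareto-optimal $b$.* Every dominated arm is dominated by a Pareto-optimal arm. Hence
$$\{a\notin\mathcal S^*,\ b\notin\mathcal S^*\}=\{b\notin\mathcal S^*\}\cap\{\text{an arm other than }b\text{ dominates }a\}.$$
This event is nonincreasing in $\mu_b$. Condition on the other arms, which are independent of $W_b$, and apply Harris's inequality. The event's covariance with $W_b$ is then at most zero.

We may therefore replace $\mathbb 1\{a\notin\mathcal S^*\}$ in (2) by $\mathbb 1\{a\notin\mathcal S^*,\,b\in\mathcal S^*\}$. Put $V_b=\operatorname{Var}(\mathbb E[W_b\mid\mathcal S^*])$. Summing over $a$ and applying Cauchy–Schwarz gives
$$\sum_aq_a\,\mathbb E\Delta_\theta(a)\le\sum_b\operatorname{Cov}\Big(W_b,\ (1+K-|\mathcal S^*|)\,\mathbb 1\{b\in\mathcal S^*\}\Big)\le K\sum_b\sqrt{q_bV_b}.\tag{3}$$

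*Step 3: Information.* Under the predictive law $\bar P$ of arm $b$, the reward coordinates are independent and lie in $[0,1]$. Their sum is therefore sub-Gaussian with variance proxy $d/4$. Let $P_s$ be the predictive law given $\mathcal S^*=s$. The Donsker–Varadhan inequality gives
$$\big(\mathbb E[W_b\mid\mathcal S^*=s]-\mathbb EW_b\big)^2\le\tfrac d2\,\mathrm{KL}(P_s\|\bar P).$$
Averaging over $s$ yields $V_b\le\frac d2I_p(b)$. Squaring (3) and applying Cauchy–Schwarz over $b$ completes the proof. ∎

### 7.9 Proof of Theorem 3

At a posterior $p$, define $\bar\pi(a)=q_a/\sum_bq_b$ and let $\bar\Delta$ be its expected gap. Since $\sum_bq_b\ge1$, Lemma 4 gives
$$\bar\Delta^2\le\tfrac12dK^3\,I_p(\bar\pi).$$

(i) The minimal ratio is at most $dK^3/2$. Cauchy–Schwarz over rounds and the information budget in Lemma 1 give the claim.

(ii) Let $\beta=\mathbb P_p(E_\gamma)$. The violation loss satisfies $\ell_p(\bar\pi)\le\bar\Delta/\gamma+\beta$.

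If $\ell_p(\bar\pi)\ge2\beta$, then $\ell_p(\bar\pi)\le2\bar\Delta/\gamma$, and the minimal ratio is at most $2dK^3/\gamma^2$. Otherwise $v(p)<2\beta$, and Lemma 1 bounds the loss of IDS by $4\beta$. In both cases the IDS distribution $\pi$ satisfies
$$\ell_p(\pi)\le\gamma^{-1}\sqrt{2dK^3I_p(\pi)}+4\beta.$$
Sum over rounds and use $\mathbb E\beta=\mathbb P(E_\gamma)$, Cauchy–Schwarz and the information budget. This gives the stated bound.

Finally, $E_\gamma$ implies $|\mu_{aj}-\mu_{bj}|<\gamma$ for some $a\ne b$ and some $j$. If the prior densities are bounded by $B$, then $\mathbb P(E_\gamma)\le dK^2B\gamma$. Taking $\gamma=T^{-1/4}$ gives $R_T^{\rm v}=O(T^{3/4})$. ∎
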